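# Clique Factorization of Functions into an Abelian Group by a Three-Term Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence between variables allows a function of many arguments to be assembled from functions of few. Silvescu and Honavar proved that, for a function of finitely many variables with values in an Abelian group, the global, local and pairwise Markov properties relative to a graph are all equivalent to factorization over its maximal cliques. We give a short, self-contained proof of this theorem in full. Freeze the variables outside a set at reference values. Either the set is a clique, or a missing edge expresses the frozen function through three frozen functions with fewer free variables. Induction then gives the factorization. The proof uses no Möbius inversion, no expansion into interaction terms, no lemma on merging factorizations and no graphoid calculus.

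## 1 Introduction

Undirected graphical models rest on the Hammersley-Clifford theorem, by which a strictly positive distribution that is Markov relative to a finite graph is a product of functions on cliques [Hammersley and Clifford '71, Besag '74]. An additive counterpart holds for utilities [Bacchus and Grove '95]. The main result of [Silvescu and Honavar '05] (Theorem 4 there) covers both by allowing values in any Abelian group.

The substantial step is the passage from pairwise independence to factorization. The standard argument defines an interaction term for every set of variables, recovers the function by Möbius inversion, and shows that the terms on non-cliques vanish [Grimmett '73, Griffeath '76, Lauritzen '96]. It is given compactly in [Gill '11], and it is the one Silvescu and Honavar follow. A second approach merges several factorizations into a finer one [Bacchus and Grove '95, Sergeant-Perthuis '19]. A third, for probabilities, uses a change of measure [Borkar].

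Here we observe that an identity used in the last step of the Möbius argument is enough by itself. Solved for one of its four terms, it becomes a recursion that stops exactly at the cliques. Both the identity and the freezing of variables are classical. Our contribution is only the induction, which makes the rest of the argument unnecessary.

Section 2 fixes the definitions. Section 3 states the theorem and illustrates the recursion. Section 4 lists particular cases, and Section 5 compares the proof with earlier ones. The complete proof is in Appendix 6.1 and relies on no outside result.

## 2 Decomposition and Independence

**Notation.** Let $V$ be a finite set, let $(\mathcal X_\alpha)_{\alpha\in V}$ be arbitrary sets, and let $(G,+,0,-)$ be an Abelian group. For $A\subseteq V$ put $\mathcal X_A=\prod_{\alpha\in A}\mathcal X_\alpha$, and put $\mathcal X=\mathcal X_V$. The restriction of $x\in\mathcal X$ to $A$ is written $x_A$. Parts of a partition may be empty. We abbreviate $A\setminus\{\alpha\}$ to $A\setminus\alpha$ and $A\setminus\{\alpha,\beta\}$ to $A\setminus\alpha\beta$.

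**Definition (conditional independence):** [Silvescu and Honavar '05] For $f:\mathcal X\to G$ and a partition $A,B,C$ of $V$, write $I_f(A,B\mid C)$ if there are $G$-valued functions $f_1,f_2$ with

$$f(x)=f_1(x_A,x_C)+f_2(x_B,x_C)\qquad\text{for all }x\in\mathcal X.$$

Equivalently, $f$ is the sum of a function that does not depend on $x_B$ and a function that does not depend on $x_A$. ■

**Definition (frozen function):** Fix a reference point $x^*\in\mathcal X$. For a function $h$ on $\mathcal X$ and $A\subseteq V$, define the function $h^A$ on $\mathcal X$ by

$$h^A(x)=h(x_A,\,x^*_{V\setminus A}).$$

Thus $h^V=h$, and $h^A$ depends on $x_A$ only. If $h$ does not depend on $x_\alpha$, then $h^A=h^{A\setminus\alpha}$ for every $A$. ■

## 3 Independence and Decomposition over a Graph

### 3.1 Markov properties

**Graph notions:** Let $\mathcal G=(V,E)$ be an undirected graph, and let $\mathcal N(\alpha)\subseteq V\setminus\alpha$ be the set of neighbours of $\alpha$. A *clique* is a set of vertices, possibly empty, in which any two distinct vertices are adjacent. The family of cliques maximal under inclusion is denoted $\mathcal M$. A set $C$ *separates* $A$ from $B$ if every path from $A$ to $B$ meets $C$.

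**Definition (Markov properties):** Relative to $\mathcal G$, a function $f:\mathcal X\to G$ has

1. the *pairwise* property **(P)** if $I_f(\{\alpha\},\{\beta\}\mid V\setminus\alpha\beta)$ for all distinct non-adjacent $\alpha,\beta$;
2. the *local* property **(L)** if $I_f(\{\alpha\},\,V\setminus(\{\alpha\}\cup\mathcal N(\alpha))\mid\mathcal N(\alpha))$ for all $\alpha$;
3. the *global* property **(G)** if $I_f(A,B\mid C)$ for every partition $A,B,C$ of $V$ in which $C$ separates $A$ from $B$. ■

### 3.2 The factorization theorem

**Definition (factorization property):** The function $f$ has property **(F)** if there are functions $f_M:\mathcal X_M\to G$, for $M\in\mathcal M$, with

$$f(x)=\sum_{M\in\mathcal M}f_M(x_M)\qquad\text{for all }x\in\mathcal X.\qquad ■$$

**Theorem 1 (factorization):** [Silvescu and Honavar '05] *Let $\mathcal G=(V,E)$ be a finite undirected graph, $G$ an Abelian group and $f:\mathcal X\to G$ any function. Then* (G) ⇔ (L) ⇔ (P) ⇔ (F).

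**Proof.** See Appendix (6.1). ■

The implications (F) ⇒ (G) ⇒ (L) ⇒ (P) are read off the definitions. The remaining one follows from the recursion

$$f^A=f^{A\setminus\alpha}+f^{A\setminus\beta}-f^{A\setminus\alpha\beta},\tag{R}$$

which (P) supplies whenever $\alpha,\beta\in A$ are distinct and non-adjacent.

**Example:** Let $f$ have (P) relative to the cycle with edges $12,23,34,41$. The missing edge $13$ gives $f=f^{234}+f^{124}-f^{24}$. Applying the missing edge $24$ to each term gives

$$f=(f^{34}+f^{23}-f^{3})+(f^{14}+f^{12}-f^{1})-(f^{4}+f^{2}-f^{\emptyset}),$$

in which every superscript is a clique. ■

### 3.3 The role of commutativity

Möbius inversion rearranges large alternating sums. The recursion needs commutativity only at the end, to gather the terms into one function per maximal clique. Without commutativity it still gives the following.

**Proposition 2 (arbitrary groups):** *Let $\mathcal G=(V,E)$ be a finite undirected graph, $H$ any group, $f:\mathcal X\to H$ and $x^*\in\mathcal X$. Suppose each pair of distinct non-adjacent vertices can be labelled $\alpha,\beta$ so that $f=uv$, where $u:\mathcal X\to H$ does not depend on $x_\alpha$ and $v:\mathcal X\to H$ does not depend on $x_\beta$. Then $f$ is a finite product of factors $(f^K)^{\pm1}$ with $K$ a clique, repetitions being allowed.*

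**Proof.** See Appendix (6.2). ■

## 4 Particular Cases

The three cases singled out by Silvescu and Honavar correspond to three readings of (R).

**Probability Theory.** Take $G=((0,\infty),\cdot)$ and let $f=p$ be a strictly positive probability mass function. Theorem 1 is then the Hammersley-Clifford theorem, and (R) reads

$$p^A=\frac{p^{A\setminus\alpha}\,p^{A\setminus\beta}}{p^{A\setminus\alpha\beta}}.$$

**Additive Decomposability.** Take $G=(\mathbb R,+)$, as for energy, value and fitness functions. The proof makes each $f_M$ an integer combination of frozen copies of $f$. So if $f$ has (P) and is bounded, continuous or measurable, the $f_M$ can be chosen likewise, even if the summands witnessing (P) are not.

**Relations.** Take $G=\mathbb Z_2$. Then (R) expresses a frozen relation as the exclusive or of three smaller ones.

## 5 Conclusion and Discussion

The factorization theorem follows from one identity and one induction. We compare this with the closest earlier arguments.

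*Interaction expansions.* The Möbius proof has five ingredients:

1. the frozen functions;
2. the four-term identity equivalent to (R);
3. the potentials $\sum_{B\subseteq A}(-1)^{|A\setminus B|}f^B$;
4. the inversion lemma;
5. the regrouping of each non-clique potential into blocks of four.

We keep the first two and replace the other three by induction on $|A|$. The proof in [Besag '74] also begins with a full interaction expansion. Freezing goes back at least to the blackening operators of [Hammersley and Clifford '71], described in [Clifford '90], where a product of commuting projections is expanded and its surviving terms are identified. Our recursion is a relative of that calculation in which no product is formed or expanded. The two-variable form of (R) is also standard in utility theory [Keeney and Raiffa '76].

*Merging factorizations.* Avoiding Möbius inversion is not in itself new. Bacchus and Grove derive the real-valued theorem from their Lemma 3.3, stated without proof, that decompositions avoiding several sets separately can be replaced by one avoiding them all. [Sergeant-Perthuis '19] proves a freezing lemma, deduces by induction that two factorizations have a common refinement, applies this over all missing edges, and identifies the resulting sets as the cliques. A related merging argument appears in [Wikipedia]. In our proof two factorizations never have to be reconciled, because every term at every stage is a frozen copy of $f$ itself, to which the hypothesis applies directly.

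*Probabilistic arguments.* According to its introduction, on which our comparison relies, [Borkar] uses a characterization of when conditional independence survives an absolutely continuous change of measure. No such preliminary is needed here, and a general Abelian group provides no conditional expectations. Our induction also resembles the familiar one for decomposable graphs, which uses the identity $p_{A\cup B\cup C}=p_{A\cup C}\,p_{B\cup C}/p_C$ between marginals [Lauritzen '96]. That induction needs complete separators, since summing out a variable can create dependence among its neighbours. Freezing a variable creates none, which is why (R) works on every finite graph.

Finally, Silvescu and Honavar prove the intersection axiom and obtain (P) ⇒ (G) by a separate induction. As is well known, neither is needed for Theorem 1 once the implications are arranged in a cycle.

We have not found the induction below in the literature, although an argument this short may have been noticed before.

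## 6 Appendix - Proofs

### 6.1 Proof of Theorem 1 (factorization)

**Theorem 1 (factorization):** *For a finite undirected graph $\mathcal G=(V,E)$, an Abelian group $G$ and any $f:\mathcal X\to G$, we have* (G) ⇔ (L) ⇔ (P) ⇔ (F).

**Proof.** If $\mathcal X$ is empty, all four properties hold with zero summands. Otherwise fix $x^*\in\mathcal X$.

**(F) ⇒ (G).** Let $A,B,C$ be a partition of $V$ in which $C$ separates $A$ from $B$. No edge joins $A$ to $B$, so every clique misses $A$ or misses $B$. The terms $f_M$ with $M\cap B=\emptyset$ do not depend on $x_B$, and the others do not depend on $x_A$. Hence $I_f(A,B\mid C)$.

**(G) ⇒ (L).** The set $\mathcal N(\alpha)$ separates $\alpha$ from the remaining vertices.

**(L) ⇒ (P).** By (L), $f(x)=f_1(x_\alpha,x_{\mathcal N(\alpha)})+f_2(x_{V\setminus\alpha})$. If $\beta\ne\alpha$ is not adjacent to $\alpha$, the first term does not depend on $x_\beta$ and the second does not depend on $x_\alpha$.

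**(P) ⇒ (F).** We show by induction on $|A|$ that *every $f^A$ is a finite sum of terms $\pm f^K$ with $K$ a clique.*

If $A$ is a clique, take $K=A$. Otherwise $A$ contains distinct non-adjacent vertices $\alpha,\beta$. By (P), $f=u+v$, where $u$ does not depend on $x_\alpha$ and $v$ does not depend on $x_\beta$. Therefore

$$f^A-f^{A\setminus\alpha}\;=\;v^A-v^{A\setminus\alpha}\;=\;v^{A\setminus\beta}-v^{A\setminus\alpha\beta}\;=\;f^{A\setminus\beta}-f^{A\setminus\alpha\beta},$$

where the outer equalities use the property of $u$ and the middle one uses that of $v$. So $f^A=f^{A\setminus\alpha}+f^{A\setminus\beta}-f^{A\setminus\alpha\beta}$, and the induction hypothesis applies to all three terms.

Now take $A=V$, so that $f^A=f$. Assign each term $\pm f^K$ to a maximal clique $M\supseteq K$, and let $f_M$ be the sum of the terms assigned to $M$ (zero if there are none). Then $f_M$ depends on $x_M$ only, and $f=\sum_{M\in\mathcal M}f_M$. ■

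### 6.2 Proof of Proposition 2 (arbitrary groups)

**Proof.** If $A$ is not a clique, choose $\alpha,\beta\in A$ and $f=uv$ as in the hypothesis. Cancelling the frozen copies of $u$ gives

$$(f^{A\setminus\alpha})^{-1}f^A=(v^{A\setminus\alpha})^{-1}v^A=(v^{A\setminus\alpha\beta})^{-1}v^{A\setminus\beta}=(f^{A\setminus\alpha\beta})^{-1}f^{A\setminus\beta}.$$

Hence $f^A=f^{A\setminus\alpha}\,(f^{A\setminus\alpha\beta})^{-1}f^{A\setminus\beta}$. By induction on $|A|$, every $f^A$ lies in the group generated under pointwise multiplication by the functions $f^K$ with $K$ a clique. Take $A=V$. ■
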